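# Sharp Bounds on the Information Losses of Kernel-Based Data Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foggo and Yu bounded the conditional total variation of a kernel estimator, and with it an information loss, by a variant of the objective of Transductive Experimental Design. We show that adding $m$ greedily chosen points to any training set divides the design term of their bound by $\sqrt{m+1}$. The underlying $L^1$ recovery estimate is sharp up to a factor of two. We then determine, for every $L^q$ norm, the convergence rate that selected data can guarantee when arbitrary linear measurements achieve rate $r>1/2$. It is $r$ for $1\le q\le2$, but only $r^2/(r+\frac12-\frac1q)$ for $2<q<\infty$. For $r\le1/2$ and $q<\infty$, no positive rate can be guaranteed. Together with the known cases $q=2$ and $q=\infty$, this settles Open Problem 3 of Novak and Woźniakowski for separable Hilbert spaces.

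**Index Terms:** Information Losses, Training Data Selection, Transductive Experimental Design, Sampling Numbers.

## I. Introduction

A learner with a fixed labelling budget must decide where to spend it. Foggo and Yu [1] judge this decision by the information that the resulting classifier loses. That loss is controlled by an $L^1$ distance between the true and estimated class probabilities. Their main theorem bounds this distance by a quantity $TED^{1/2}$, closely related to the objective of Transductive Experimental Design (TED).

Their argument allows a different worst-case function at each unlabelled point. With well-chosen data, no single function can be that bad everywhere. This paper measures how much can be gained, and obtains three results.

First, $m$ additional points divide the design term of [1] by $\sqrt{m+1}$, for every kernel, pool and initial training set (Theorem 2). The points come from a small modification of sequential TED.

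Second, a gain of the same kind holds for ridge regression on noisy labels (Theorem 3). This matters because the estimator of [1] uses smoothed class probabilities that labels do not reveal.

Third, we compare selected data with arbitrary linear measurements in every $L^q$ norm (Theorem 5). Larger $q$ corresponds to robustness against a change of the test distribution. Novak and Woźniakowski [4, Open Problem 3] asked whether the two kinds of data give the same rate whenever $r>\min(1/q,1/2)$. We prove that they do for $1\le q<2$. For $2<q<\infty$ we show that they need not, whatever the value of $r$, and we find the exact loss.

## II. Related Work

Information losses from sampling were studied in [2] and connected to TED [3] in [1]. The strongest guarantees for selecting points in a reproducing kernel Hilbert space (RKHS) come from approximation theory. They divide according to the norm of the error. Let $g_m$ and $a_n$ be the best worst-case errors from $m$ function values and from $n$ linear measurements.

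In $L^2$, Krieg and Ullrich [5] proved that rates above $1/2$ pass from $a_n$ to $g_m$. Dolbeault, Krieg and Ullrich [6] obtained the sharp bound $g_{cn}^2\le n^{-1}\sum_{i\ge n}a_i^2$. Chkifa, Dolbeault, Krieg and Ullrich [7] gave a constructive version with small constants. Rates at most $1/2$ can be lost entirely [8].

In the uniform norm, Neumayer, Pozharska and Ullrich [9] showed that all polynomial rates are preserved. Neumayer and Ullrich [10] then proved $g_{2n}\le Ca_n$. We claim no new rates in either of these two norms.

For other $q$, the bounds we know pass through $L^2$ or uniform approximation, in some cases under assumptions on a basis [7], [11]. They do not compare $g_m$ with $a_n$ in the same norm. Tandetzky showed that rates $r\le\min(1/q,1/2)$ can be lost entirely (see [4, Theorem 2]). To our knowledge, all larger $r$ were open for $q\notin\{2,\infty\}$.

Several of our tools are borrowed. Lemma 1 uses the barrier method of Batson, Spielman and Srivastava [12] in the one-sided form of [13]. Cai, Xu and Xu [14] relate column selection to the restricted invertibility problem treated there. Without noise, Lemma 1 is known up to constants [7]. The changes of density follow ideas of Maurey [15] and Lewis [16]. Quadratic kernels were used for sampling lower bounds in [17].

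## III. Notation

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space, and write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. Let $\mathcal H$ be a real separable RKHS of measurable functions, continuously embedded in the $L^q$ space under discussion. Its kernel is $k$, and $k_x=k(\cdot,x)$. Euclidean norms are written $|\cdot|$.

For a finite-dimensional subspace $V\subset\mathcal H$, define
$$P_V(x)=\|k_x-\mathrm{proj}_Vk_x\|_{\mathcal H},\qquad e_q(V)=\sup\{\|f\|_q: f\perp V,\ \|f\|_{\mathcal H}\le1\}.$$
The power function satisfies $P_V^2=\sum_i\phi_i^2$ for any orthonormal basis $(\phi_i)$ of $V^\perp$. Moreover,
$$\|f-\mathrm{proj}_Vf\|_q\le e_q(V)\|f\|_{\mathcal H},\qquad e_q(V)\le\|P_V\|_q. \tag{1}$$

For a training set $S$, let $V_S=\mathrm{span}\{k_x:x\in S\}$. Then $V_S^\perp$ consists of the functions vanishing on $S$, and $\mathrm{proj}_{V_S}$ is kernel interpolation. Put
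$$a_n=\inf_{\dim V\le n}e_q(V),\qquad g_m=\inf_{|S|\le m}e_q(V_S).$$
These are the minimal errors used in [4]. Adaptive or nonlinear methods do no better, since they cannot distinguish $f$ from $-f$ when all measurements vanish. Clearly $a_m\le g_m$.

## IV. Information Losses

Let $\mu$ be a probability measure, and let $p_c(x)=p(y=c\mid x)$ for finitely many classes $c$. The conditional total variation of an estimate $\hat p$ is
$$\delta(\hat p)=\tfrac12\sum_c\|p_c-\hat p_c\|_1.$$
By [1, Lemma 1], the type two information loss of a representation $Z$, at tolerance $\epsilon$, is at most $2(\delta I(X;Z)+h_2(\delta)+\epsilon)$. Here $h_2$ is the binary entropy. This expression increases with $\delta$ on $[0,1/2]$, so we study $\delta$. If $\hat p(x)$ is not a probability vector, replacing it by an $\ell^1$-nearest one at most doubles $\delta$.

Suppose that $\mu$ is uniform on a pool of $N$ points with kernel matrix $K$. Write $K/K_{SS}$ for the Schur complement, and set
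$$TED^{1/2}(S)=\sum_{x\notin S}\sqrt{(K/K_{SS})_{xx}}=N\|P_{V_S}\|_1.$$
Let $Tf=\int k_xf(x)\,d\mu(x)$, $\mathrm{Tr}(k)=\int k(x,x)\,d\mu$ and $\epsilon_{\mathcal H}=\frac12\sum_c\|p_c-Tp_c\|_2$. For this measure, Theorem 2 of [1] states that $\hat p_c=\mathrm{proj}_{V_S}Tp_c$ satisfies
$$\delta(\hat p)\le\frac{TED^{1/2}(S)}{2N}\sqrt{\mathrm{Tr}(k)}+\epsilon_{\mathcal H}. \tag{2}$$

Other norms arise when the test distribution has a density $\rho$ with respect to $\mu$. By Hölder's inequality, the conditional total variation is then at most $\frac12\|\rho\|_{q'}\sum_c\|p_c-\hat p_c\|_q$, where $1/q+1/q'=1$.

## V. Reweighted Design Reduces Information Losses Further

### A. Technical Lemmas

Fix a measurable noise level $\sigma:\mathcal X\to[0,\infty)$. For points $x_1,\dots,x_m$, possibly repeated, put
$$Q(f)=\|f\|_{\mathcal H}^2+\sum_{i=1}^m\frac{f(x_i)^2}{\sigma(x_i)^2}.$$
A term with $\sigma(x_i)=0$ is omitted, and instead restricts the domain of $Q$ to functions with $f(x_i)=0$.

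For a $\sigma$-finite measure $\nu$ with $\int k(x,x)\,d\nu<\infty$, write $\|f\|_\nu^2=\int f^2d\nu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of this form on $\mathcal H$. Their sum is $\int k(x,x)\,d\nu$. Ky Fan's principle gives
$$\sum_{i>n}\lambda_i\le\int P_V^2\,d\nu\qquad\text{if }\dim V\le n. \tag{3}$$

**Lemma 1.** *Let $0\le n\le m$, $s=\int\sigma^2d\nu$, and $s+\sum_{i>n}\lambda_i<t<\infty$. There are points $x_1,\dots,x_m$ such that, on the domain of $Q$,*
$$\|f\|_\nu^2\le\frac{t}{(\sqrt{m+1}-\sqrt n)^2}\,Q(f).$$

*Proof.* Put $M=m+1$, $\Phi=t/(1-\sqrt{n/M})$ and $b=\sqrt{nM}/\Phi$.

Consider a squared Hilbert norm $B$ on a closed subspace of $\mathcal H$, equivalent there to $\|\cdot\|_{\mathcal H}^2$. Let $\kappa$ be its reproducing kernel, and let $u_i$ be the eigenvalues of $\|\cdot\|_\nu^2$ relative to $B$. Then
$$\sum u_i=\int\kappa(x,x)\,d\nu,\qquad\sum u_i^2=\iint\kappa(x,z)^2\,d\nu\,d\nu.$$
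Call $B$ *admissible* if $s+\sum u_i<\Phi$.

The form $B_0=\|\cdot\|_{\mathcal H}^2+b\|\cdot\|_\nu^2$ has eigenvalues $\lambda_i/(1+b\lambda_i)$. For $n\ge1$, the first $n$ of them sum to at most $n/b=\Phi-t$. For $n=0$ we have $\Phi=t$. So $B_0$ is admissible in both cases.

We claim that if $B$ is admissible, then so is
$$B(f)-\Phi^{-1}\|f\|_\nu^2+f(z)^2/\sigma(z)^2$$
for some $z$. If all $u_i$ vanish, any $z$ works, so assume otherwise.

Since $\max u_i<\Phi$, the form $B'=B-\Phi^{-1}\|\cdot\|_\nu^2$ is an equivalent squared norm. Its eigenvalues are $v_i=u_i/(1-u_i/\Phi)$. Passing to $B'$ therefore raises the eigenvalue sum by $\Phi^{-1}\sum u_iv_i$.

Let $\kappa'$ be the kernel of $B'$. Adding the term at $z$ subtracts $\kappa'(\cdot,z)\kappa'(z,\cdot)/(\kappa'(z,z)+\sigma(z)^2)$ from this kernel. It thus lowers the eigenvalue sum by
$$\Delta(z)=\frac{\int\kappa'(x,z)^2\,d\nu(x)}{\kappa'(z,z)+\sigma(z)^2},$$
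where $0/0=0$. Integrating the numerator and denominator over $z$ shows that some $z$ has
$$\Delta(z)\ge\frac{\sum v_i^2}{s+\sum v_i}.$$
Next, $u_iv_j-u_jv_i=v_iv_j(u_j-u_i)/\Phi$, so
$$\Big(s+\sum u_i\Big)\sum v_i^2-\Big(s+\sum v_i\Big)\sum u_iv_i
=s\sum v_i(v_i-u_i)+\frac1\Phi\sum_{i<j}v_iv_j(u_j-u_i)(v_j-v_i).$$
Every term on the right is nonnegative. Hence
$$\Delta(z)\ge\frac{\sum u_iv_i}{s+\sum u_i}\ge\frac1\Phi\sum u_iv_i,$$
which proves the claim.

After $m$ steps from $B_0$, the form $B_m=Q+(b-m/\Phi)\|\cdot\|_\nu^2$ is admissible. In particular $\|f\|_\nu^2\le\Phi B_m(f)$. This rearranges to $(M-\sqrt{nM})\|f\|_\nu^2\le\Phi Q(f)$, which is the assertion. ∎

We now choose $\nu$ to suit the norm of the error.

**Theorem 1.** *Let $1\le q\le2$, $\dim V\le n\le m$, and $\|(P_V^2+\sigma^2)^{1/2}\|_q<\tau<\infty$. There are points $x_1,\dots,x_m$ such that, on the domain of $Q$,*
$$\|f\|_q\le\frac{\tau}{\sqrt{m+1}-\sqrt n}\,Q(f)^{1/2}. \tag{4}$$
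*If $\mathcal X$ is finite, $\tau$ may equal the stated norm. In particular, taking $\sigma=0$,*
$$g_m\le\frac{\|P_V\|_q}{\sqrt{m+1}-\sqrt n}. \tag{5}$$

*Proof.* Since $P_V\in L^q$ and $V\subset L^q$ is finite-dimensional, $\sqrt{k(x,x)}$ belongs to $L^q$. For small $\eta>0$, the function
$$h(x)=\big(P_V(x)^2+\sigma(x)^2+\eta k(x,x)\big)^{1/2}$$
therefore has $\|h\|_q<\tau$. Every $f\in\mathcal H$ vanishes where $h=0$. Set $d\nu=h^{q-2}\mathbf 1_{h>0}\,d\mu$. Then
$$\int k(x,x)\,d\nu\le\tau^q/\eta,\qquad\int(P_V^2+\sigma^2)\,d\nu<\tau^q.$$
Hölder's inequality, applied to $|f|^q=(f^2h^{q-2})^{q/2}(h^q)^{1-q/2}$, gives $\|f\|_q\le\tau^{1-q/2}\|f\|_\nu$. Now use (3) and Lemma 1 with $t=\tau^q$.

If $\mathcal X$ is finite, there are finitely many choices of points. One of them works along a sequence of values of $\tau$ decreasing to the norm. ∎

### B. Bounding the Conditional Total Variation

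**Theorem 2.** *Let $\mu$ be uniform on a pool of $N$ points. For every training set $S_0$ and every $m\ge0$, there is a set $S\supseteq S_0$ with at most $m$ further points, chosen without labels, such that*
$$e_1(V_S)\le\frac{TED^{1/2}(S_0)}{N\sqrt{m+1}}. \tag{6}$$
*For every conditional distribution $p$, the estimator $\hat p_c=\mathrm{proj}_{V_S}Tp_c$ then satisfies*
$$\delta(\hat p)\le\frac{TED^{1/2}(S_0)}{2N\sqrt{m+1}}\sqrt{\mathrm{Tr}(k)}+\epsilon_{\mathcal H}. \tag{7}$$
*For every $m\ge1$ and every size of $S_0$, inequality (6) is sharp up to a factor of two.*

*Proof.* Apply Theorem 1 to the RKHS $V_{S_0}^\perp$, with $q=1$, $\sigma=0$, $n=0$ and $V=\{0\}$. The power function of $\{0\}$ in this space is $P_{V_{S_0}}$, so (6) follows.

By (1),
$$\|p_c-\hat p_c\|_1\le\|p_c-Tp_c\|_2+e_1(V_S)\|Tp_c\|_{\mathcal H}.$$
Also,
$$\sum_c\|Tp_c\|_{\mathcal H}\le\int\sqrt{k(x,x)}\sum_cp_c(x)\,d\mu\le\sqrt{\mathrm{Tr}(k)}.$$
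Summing over classes gives (7).

For sharpness, take $K=I$ and $N=|S_0|+2m$, so that $TED^{1/2}(S_0)=2m$. Any choice of $S$ leaves at least $m$ points unlabelled. The function equal to $m^{-1/2}$ on $m$ of them, and zero elsewhere, shows that $e_1(V_S)\ge\sqrt m/N$. ∎

The case $m=0$ is (2). To compare at equal budgets, let $t_j=\min_{|S|\le j}TED^{1/2}(S)/N$. With $M$ points, the argument of [1] bounds $g_M$ by $t_M$, while Theorem 2 gives
$$g_M\le\min_{0\le j\le M}\frac{t_j}{\sqrt{M-j+1}}.$$
This is never worse. It is smaller by a factor of order $\sqrt M$ whenever $t_{\lfloor M/2\rfloor}=O(t_M)$.

Bounding the $L^1(\mu)$ error by the $L^2(\mu)$ error cannot give (6), even with optimal points. Let $K$ be diagonal, with $2m$ ones and all other entries zero, and let $S_0=\emptyset$. The best $L^2$ error from $m$ points is $N^{-1/2}$. The bound (6) is at most $2\sqrt m/N$, which is arbitrarily smaller as $N$ grows.

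Theorem 1 also yields a comparison with linear measurements.

**Corollary 1.** *For $1\le q\le2$ and $n\ge1$,*
$$g_{4n}\le\sqrt\pi\,\Big(\sum_{j\ge0}\big(2^{j/2}a_{2^jn}\big)^q\Big)^{1/q}.$$

*Proof.* Assume that the sum is finite. Choose numbers $\alpha_j>a_{2^jn}$ for which it stays finite. Choose subspaces $W_j$ of dimension at most $2^jn$ with $e_q(W_j)\le\alpha_j$.

Let $E_j$ be the orthogonal complement of $W_0+\dots+W_j$ in $W_0+\dots+W_{j+1}$. Then $\dim E_j\le2^{j+1}n$ and $E_j\perp W_j$. Let $(\phi_i)$ be an orthonormal basis of $E_j$, and put $F_j=(\sum\phi_i^2)^{1/2}$. For a standard Gaussian vector $\xi$,
$$(2/\pi)^{q/2}\|F_j\|_q^q\le\mathbb E\Big\|\sum\xi_i\phi_i\Big\|_q^q\le\alpha_j^q\,\mathbb E|\xi|^q\le\alpha_j^q(2^{j+1}n)^{q/2}.$$
A function orthogonal to every $W_j$ vanishes almost everywhere. By separability, $P_{W_0}^2=\sum_jF_j^2$ almost everywhere. Since $q\le2$,
$$\|P_{W_0}\|_q^q\le\sum_j\|F_j\|_q^q\le(\pi n)^{q/2}\sum_j(2^{j/2}\alpha_j)^q.$$
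Apply (5) with $m=4n$, and let the $\alpha_j$ decrease to $a_{2^jn}$. ∎

### C. Converting to Observed Labels

The values of $Tp_c$ on $S$ depend on $p_c$ throughout the pool. The next result uses labels only. We assume that the labels $y_i\sim p(\cdot\mid x_i)$ are independent, including at repeated points.

**Theorem 3.** *Let $\mu$ be a probability measure, $n\ge1$, $\dim V\le n$, $\|P_V\|_1<\tau<\infty$ and $m\ge4n$. Put $\sigma=\sqrt{m/n}\,(P_V+\tau)$. There are points $x_1,\dots,x_m$, independent of $p$, for which the estimator*
$$\hat p_c=\arg\min_{f\in\mathcal H}\ \|f\|_{\mathcal H}^2+\sum_i\frac{(f(x_i)-\mathbf 1_{y_i=c})^2}{\sigma(x_i)^2}$$
*satisfies*
$$\mathbb E\,\delta(\hat p)\le\frac12\sum_c\inf_{f\in\mathcal H}\Big(\frac{5\tau}{\sqrt n}\|f\|_{\mathcal H}+6\sup_x|p_c(x)-f(x)|+5\sqrt{\frac n{2m}}\Big).$$

*Proof.* We have $\|P_V+\sigma\|_1<\frac52\tau\sqrt{m/n}$ and $\sqrt{m+1}-\sqrt n\ge\sqrt m/2$. Theorem 1 therefore gives points with $\|f\|_1\le5\tau\sqrt{Q(f)/n}$ for all $f\in\mathcal H$.

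Write $\sigma_i=\sigma(x_i)$, so that $\sigma_i^2\ge m\tau^2/n$. Put $A=I+\sum_i\sigma_i^{-2}k_{x_i}\otimes k_{x_i}$. Then
$$Q(f)=\langle f,Af\rangle_{\mathcal H},\qquad\hat p_c=A^{-1}\sum_i\sigma_i^{-2}\mathbf 1_{y_i=c}\,k_{x_i}.$$

Fix $f$ and put $\eta=\sup|p_c-f|$. The mean $\bar p=\mathbb E\hat p_c$ minimizes the ridge objective $J$ with data $p_c(x_i)$. Thus
$$Q(f-\bar p)=J(f)-J(\bar p)\le\|f\|_{\mathcal H}^2+n\eta^2/\tau^2.$$
Each indicator has variance at most $1/4$, so
$$\mathbb E\,Q(\hat p_c-\bar p)\le\frac14\sum_i\sigma_i^{-4}\langle k_{x_i},A^{-1}k_{x_i}\rangle_{\mathcal H}\le\frac{n}{4m\tau^2}\mathrm{Tr}(I-A^{-1}).$$
Use $I-A^{-1}\preceq I$ on $V$ and $I-A^{-1}\preceq A-I$ on $V^\perp$. The trace is then at most $n+\sum_iP_V(x_i)^2/\sigma_i^2\le2n$. Consequently,
$$\mathbb E\|f-\hat p_c\|_1\le5\Big(\frac{\tau^2\|f\|_{\mathcal H}^2}{n}+\eta^2+\frac n{2m}\Big)^{1/2}.$$
Add $\|p_c-f\|_1\le\eta$ and sum over classes. ∎

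On a pool, we may take $V=V_{S_0}$ and $n=|S_0|$. The design term is then of order $TED^{1/2}(S_0)/(N\sqrt{|S_0|})$.

### D. Optimization and Notes

The selection in Theorem 2 is explicit. Let $R=K/K_{S_0S_0}$, with zero rows and columns deleted, and put
$$G_{xy}=R_{xy}/(R_{xx}R_{yy})^{1/4}.$$
Then $\mathrm{Tr}\,G=TED^{1/2}(S_0)$. Fix $\Phi>\mathrm{Tr}\,G$ and repeat the following $m$ times, stopping if $G=0$.

1. Replace $G$ by $G(I-G/\Phi)^{-1}$.
2. Select a point $z$ maximizing $(G^2)_{zz}/G_{zz}$ among those with $G_{zz}>0$.
3. Replace $G$ by $G-G_{:,z}G_{z,:}/G_{zz}$.

Up to a common factor $N$ in $G$ and $\Phi$, this is the proof of Lemma 1 with $n=0$ and $d\nu=d\mu/P_{V_{S_0}}$. It achieves (6) with $\Phi$ in place of $TED^{1/2}(S_0)$, using $O(mN^3)$ arithmetic operations. Steps 2 and 3 are the unregularized sequential rule of [3]. Only the initial scaling and Step 1 have been added.

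## VI. The Price of Selection in Stronger Norms

Throughout this section, $\theta=\frac12-\frac1q$.

### A. An Upper Bound

For $q>2$, Hölder's inequality runs in the wrong direction for the proof of Theorem 1. We replace it with an inequality for finite families of functions.

**Lemma 2.** *Let $2<q\le\infty$, $l\ge1$ and $f_1,\dots,f_J\in\mathcal H$. Put $F=(\sum_jf_j^2)^{1/2}$. Then*
$$\Big(\sum_j\|f_j\|_q^2\Big)^{1/2}\le a_l\Big(\sum_j\|f_j\|_{\mathcal H}^2\Big)^{1/2}+l^\theta\|F\|_q.$$

*Proof.* Let $\dim W\le l$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\{(\langle f_j,v\rangle_{\mathcal H})_j:v\in W\}$, and put $u_j=\sum_i\Pi_{ji}f_i$. Then $f_j-u_j\perp W$ for every $j$. Since $I-\Pi$ is a contraction,
$$\sum_j\|f_j-u_j\|_q^2\le e_q(W)^2\sum_j\|f_j-u_j\|_{\mathcal H}^2\le e_q(W)^2\sum_j\|f_j\|_{\mathcal H}^2.$$

Pointwise, $u_j^2\le\Pi_{jj}F^2$ and $\sum_ju_j^2\le F^2$. Also $\sum_j\Pi_{jj}\le l$. For finite $q$, Hölder's inequality gives
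$$\sum_j\|u_j\|_q^2\le\sum_j\Pi_{jj}^{1-2/q}\Big(\int u_j^2F^{q-2}d\mu\Big)^{2/q}\le l^{2\theta}\|F\|_q^2.$$
For $q=\infty$, the same bound follows directly from $u_j^2\le\Pi_{jj}F^2$. Apply the triangle inequality and take the infimum over $W$. ∎

**Theorem 4.** *Let $2<q\le\infty$, and suppose that $a_i\to0$. Put*
$$\Lambda_n=\min\Big\{\inf_{\dim V\le n}\|P_V\|_q,\ \Big(\sum_{i\ge n}a_i^2\Big)^{1/2}\Big\}.$$
*For all $l\ge1$ and $0\le n\le m$,*
$$g_m\le a_l+\frac{l^\theta\Lambda_n}{\sqrt{m+1}-\sqrt n}. \tag{8}$$

*Proof.* Assume $\Lambda_n<\infty$. Let $\mathcal W$ be the convex set of functions $w\ge0$ with $\|w\|_{(q/2)'}\le1$, and write $\|f\|_w^2=\int f^2w\,d\mu$. By duality, $\|f\|_q=\sup_{w\in\mathcal W}\|f\|_w$.

Let $\alpha$ and $\gamma$ be strictly larger than the first and second terms on the right of (8), respectively. Define
$$\Psi(f,w)=\|f\|_q^2-(\alpha+\gamma)\big(\alpha+l^{2\theta}\|f\|_w^2/\gamma\big).$$
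Take $f_1,\dots,f_J$ in the unit ball of $\mathcal H$ and a probability vector $\pi$. Apply Lemma 2 to the functions $\sqrt{\pi_j}f_j$, and use $(\alpha+y)^2\le(\alpha+\gamma)(\alpha+y^2/\gamma)$. This gives
$$\inf_{w\in\mathcal W}\sum_j\pi_j\Psi(f_j,w)\le0. \tag{9}$$

Fix $\eta>0$. The set $\{(\Psi(f_j,w))_j:w\in\mathcal W\}\subset\mathbb R^J$ is convex. If it missed $(-\infty,\eta)^J$, a separating hyperplane would give a probability vector contradicting (9). So a single $w$ satisfies $\Psi(f_j,w)<\eta$ for all $j$.

Since $a_i\to0$, the unit ball of $\mathcal H$ is totally bounded in $L^q$. On that ball, $\Psi(\cdot,w)$ is Lipschitz for the $L^q$ distance, uniformly in $w$. Taking the $f_j$ to be a fine enough net, we obtain $w$ with $\Psi(f,w)<2\eta$ on the whole ball.

Let $d\nu=w\,d\mu$. The min-max principle gives $\lambda_{i+1}\le a_i^2$, and $\int P_V^2d\nu\le\|P_V\|_q^2$. Hence the trace is finite and $\sum_{i>n}\lambda_i\le\Lambda_n^2$. Lemma 1 with $\sigma=0$ gives $m$ points such that $l^\theta\|f\|_w\le\gamma$ for every $f$ in the unit ball vanishing at them. For these $f$,
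$$\|f\|_q^2\le(\alpha+\gamma)^2+2\eta.$$
Let $\eta$, $\alpha$ and $\gamma$ decrease to their limits. ∎

Suppose that $q<\infty$ and $a_i=O(i^{-r})$ with $r>1/2$. Taking $n=\lfloor m/4\rfloor$ gives $g_m=O(l^{-r}+l^\theta m^{-r})$. The choice $l=\lceil m^{r/(r+\theta)}\rceil$ yields
$$g_m=O\big(m^{-r^2/(r+\theta)}\big). \tag{10}$$

### B. Matching Lower Bounds

To attain (10), we build a kernel with two components. One is constant on each of $n$ groups of points. The other is small in $L^q$, but can cancel the first on the training set.

We use three standard facts about a matrix $G$ of independent standard Gaussians [18], [19]. Below, $\xi$ is a standard Gaussian vector in $\mathbb R^N$.

- (Chevet–Gordon.) If $G$ is $N\times D$ and $q\ge2$, then $\mathbb E\|G\|_{\ell^2\to\ell^q}\le\mathbb E\|\xi\|_{\ell^q}+\sqrt D\le\sqrt q\,N^{1/q}+\sqrt D$.
- (Gordon.) If $G$ is $m\times D$ with $m\le D$, its smallest singular value has mean at least $\sqrt D-\sqrt m$.
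- (Concentration.) If $F$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P(F(G)\le\mathbb EF(G)-t)\le e^{-t^2/2}$ for $t\ge0$.

**Lemma 3.** *Let $2<q<\infty$, $N\ge(9m)^{q/2}$ and $L=\lceil2\ln N\rceil+3\le m$. Put $C_q=2(\sqrt q+1)$. There is an $N\times9m$ matrix $\Gamma$ with the following properties.*

1. *$N^{-1/q}\|\Gamma c\|_{\ell^q}\le C_q|c|$ for all $c$.*
2. *For every set $S$ of $m$ rows, fewer than $L$ of the $m$ singular values of $\Gamma_S$ are below $\sqrt m$.*

*Proof.* Take $\Gamma$ Gaussian. By Markov's inequality, the first property fails with probability at most $1/2$.

For fixed $S$, let $F=\min_U\|U^T\Gamma_S\|_{\mathrm{Frob}}$, where $U$ ranges over $m\times L$ matrices with orthonormal columns. This function is 1-Lipschitz, and $F^2$ is the sum of the $L$ smallest squared singular values. Thus $\mathbb EF\ge2\sqrt{Lm}$.

Failure of the second property at $S$ implies $F<\sqrt{Lm}$, which has probability at most $e^{-Lm/2}$. A union bound over $S$ gives $N^me^{-Lm/2}\le e^{-3m/2}<1/2$. ∎

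**Lemma 4.** *For $2<q<\infty$ and $r>0$, there is an RKHS with $a_i=O(i^{-r})$ and $g_m\ge c\,m^{-r^2/(r+\theta)}$ for some $c>0$ and all $m\ge1$.*

*Proof.* We first build a space for one budget $m$. Put $n=\lceil m^{r/(r+\theta)}\rceil\le m$, and let $N$ be the least multiple of $n$ with $N\ge(9m)^{q/2}$. For large $m$,
$$L\le n/4,\qquad C_q\sqrt{2/n}\le n^{-1/q}/5.$$
Give $\{1,\dots,N\}$ the uniform probability measure. Split it into $n$ equal groups, and let $b(x)$ be the group of $x$. With $\Gamma$ from Lemma 3, let $\mathcal H_m$ consist of the functions
$$f(x)=n^{1/q-r}v_{b(x)}+m^{-r}(\Gamma c)_x,\qquad v\in\mathbb R^n,\ c\in\mathbb R^{9m}.$$
The squared norm of $f$ is the minimum of $|v|^2+|c|^2$ over its representations.

The minimizing pair depends linearly on $f$, and $\|f\|_q\le n^{-r}|v|+C_qm^{-r}|c|$. So the embedding into $L^q$ has norm at most $(1+C_q)n^{-r}$. After the $n$ linear conditions $v=0$, it has norm at most $C_qm^{-r}$. Also $\dim\mathcal H_m\le10m$.

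Now let $S$ be any set of $m$ points. Let $J$ be the set of groups containing at most $2m/n$ points of $S$, so that $|J|\ge n/2$. For $v\in\mathbb R^J$, extended by zero, write $v_S=(v_{b(x)})_{x\in S}$.

Require $v_S$ to be orthogonal to the left singular vectors of $\Gamma_S$ with singular value below $\sqrt m$. This defines a subspace of $\mathbb R^J$ of dimension at least $|J|-L\ge|J|/2$. Its orthogonal projection has a diagonal entry at least $1/2$. The subspace therefore contains a unit vector $v$ with a coordinate at least $2^{-1/2}$.

For this vector, $|v_S|\le\sqrt{2m/n}$. Hence there is $c$ with $\Gamma_Sc=-v_S$ and $|c|\le\sqrt{2/n}$. The function $f(x)=v_{b(x)}+(\Gamma c)_x$ vanishes on $S$, and
$$\|f\|_q\ge\big(2^{-1/2}-\tfrac15\big)n^{-1/q}\ge\tfrac12n^{-1/q}.$$
Since $m^r\le n^{r+\theta}$,
$$\|f\|_{\mathcal H_m}\le n^{r-1/q}+m^r\sqrt{2/n}\le(1+\sqrt2)\,n^{r-1/q}.$$
Thus $g_m(\mathcal H_m)\ge n^{-r}/5$.

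Let $\mathcal H$ be the orthogonal sum of the $\mathcal H_m$ over all large powers of two, on the disjoint union of their domains. The lower bound passes to $\mathcal H$, and extends to all $m$ by monotonicity.

It remains to bound $a_i$. Since $q\ge2$, the embedding norm of such a sum is the supremum of the norms of its summands. Given $\varepsilon>0$, remove every summand with $C_qm^{-r}>\varepsilon$. In each remaining summand with $(1+C_q)n^{-r}>\varepsilon$, impose $v=0$. The embedding norm is then at most $\varepsilon$. Both $m$ and $n$ grow geometrically along the sum, so we have used $O(\varepsilon^{-1/r})$ linear conditions. Hence $a_i=O(i^{-r})$. ∎

The next construction covers slow rates. Its conclusion was known for $r\le\min(1/q,1/2)$ [4], [8].

**Lemma 5.** *For $1\le q<\infty$ and $0<r\le1/2$, there is an RKHS with $a_i\asymp i^{-r}$ for which $g_m$ is not $O(m^{-\beta})$ for any $\beta>0$.*

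*Proof.* All cubes carry the uniform probability measure. Let $U_d$ be the span of the functions $z_\alpha z_{\alpha'}$, $\alpha<\alpha'$, on $\{\pm1\}^d$. Bonami's inequality [20] gives $\|u\|_q\le\max(1,q-1)\|u\|_2$ on $U_d$.

Given at most $m\le d/2$ points of the cube, let $\Pi$ be the orthogonal projection onto their span, and let $\rho\le m$ be its rank. The function
$$u(z)=\frac{z^T\Pi z-\rho}{d-\rho}$$
lies in $U_d$ and equals $1$ at the given points. Moreover,
$$\|u\|_2^2\le\frac{2\rho}{(d-\rho)^2}\le\frac{8m}{d^2}. \tag{11}$$

Set $b_1=1$, $m_j=2^{b_j}$, $b_{j+1}=b_j+m_j$ and $I_j=\{b_j+1,\dots,b_{j+1}\}$. Let $\Omega_j=\prod_{i\in I_j}\{\pm1\}^{2^i}$. On the disjoint union of the $\Omega_j$, consider the functions
$$f|_{\Omega_j}=2^{-j}c_j+\sum_{i\in I_j}2^{-i}u_i,\qquad\|f\|_{\mathcal H}^2=\sum_jc_j^2+\sum_i\|u_i\|_2^2<\infty.$$
Here $u_i\in U_{2^i}$ acts on the factor indexed by $i$. Setting $c_j=0$ and $u_i=0$ for $i,j\le J$ takes $O(4^J)$ conditions. By the triangle inequality, it leaves an embedding of norm $O(2^{-J})$. Hence $a_i=O(i^{-1/2})$.

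Given any $m_j$ points, use (11) to choose $u_i\in U_{2^i}$, for $i\in I_j$, equal to $1$ at those points that lie in $\Omega_j$. Put $f=1-m_j^{-1}\sum_{i\in I_j}u_i$ on $\Omega_j$, and $f=0$ elsewhere. Then $f$ vanishes at all the points and $\|f\|_{\mathcal H}^2\le4^j+8$. Its mean on $\Omega_j$ is $1$, so $\|f\|_q\ge1$. Therefore $g_{m_j}\ge(4^j+8)^{-1/2}$. Since $(\log m_j)/j\to\infty$, this excludes every polynomial rate.

Finally, for each $j$ add an orthogonal summand on a new cube $\{\pm1\}^{2^j}$, consisting of the functions $2^{-jr}\langle c,z\rangle$ with norm $|c|$. By Khintchine's inequality, their $L^q$ norms are comparable to $2^{-jr}|c|$, uniformly in $j$. The enlarged space has $a_i\asymp i^{-r}$, and its $g_m$ are no smaller. ∎

Both examples can be placed on probability spaces. For a positive probability density $\rho$, replacing $\mu$ by $\rho\mu$ and each $f$ by $\rho^{-1/q}f$ changes neither $a_i$ nor $g_m$.

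### C. The Exact Rate

The *rate* of a bounded nonnegative sequence $(c_i)$ is the supremum of all $\beta\ge0$ with $c_i=O(i^{-\beta})$. Let $\mathcal R(r,q)$ be the infimum of the rate of $(g_m)$ over all spaces as in Section III for which $(a_i)$ has rate $r$. The ratio $\mathcal R(r,q)/r$ is the function $\ell^{\text{wor-H}}(r,q)$ of [4], with the separability convention also used in [6].

**Theorem 5.** *For every $r>0$ and $1\le q\le\infty$,*
$$\mathcal R(r,q)=\begin{cases}0,& q<\infty,\ r\le\frac12,\\[2pt] r,&1\le q\le2,\ r>\frac12,\\[2pt] \dfrac{r^2}{r+\frac12-\frac1q},&2<q<\infty,\ r>\frac12,\\[8pt] r,&q=\infty.\end{cases}$$

*Proof.* Spaces of every rate $r$ exist [4], and $g_m\ge a_m$ gives $\mathcal R(r,q)\le r$.

The first case is Lemma 5. For the second, Corollary 1 turns $a_i=O(i^{-\beta})$ into $g_m=O(m^{-\beta})$ for every $\beta\in(1/2,r)$.

For the third, apply (10) with exponents increasing to $r$. This gives $\mathcal R(r,q)\ge r^2/(r+\theta)$. In the space of Lemma 4, the rate of $(g_m)$ is at most this number. The rate of $(a_i)$ there is exactly $r$: a larger rate would contradict (10), because $r\mapsto r^2/(r+\theta)$ is strictly increasing.

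The last case is due to [9] for the supremum norm. For the essential supremum it also follows from Theorem 4. Separability gives $\|P_V\|_\infty=e_\infty(V)$, so $\Lambda_n\le a_n$. Taking $l=n$ and $m=4n$ gives $g_{4n}\le2a_n$. ∎

Thus the formula proposed in [4, Open Problem 3] holds for $q\le2$ and $q=\infty$. It fails for every $2<q<\infty$ and every $r>1/q$. For example, an $L^4$ error of order $m^{-1}$ from linear measurements guarantees order $m^{-4/5}$ from selected data, and no better.

## VII. Conclusion

A reweighted form of sequential TED divides the design term of Foggo and Yu's bound by $\sqrt{m+1}$ at the cost of $m$ points, and a corresponding guarantee holds for observed labels. In the $L^1$ norm that governs information losses, selected function values preserve every rate above $1/2$ achieved by arbitrary linear measurements. For $2<q<\infty$ they can be polynomially worse, and Theorem 5 gives the exact exponent.
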